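\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Id}{\mathbf{I}}
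\newcommand{\bS}{\mathbf{S}}
\newcommand{\Ih}{\mathcal{I}_h}
\newcommand{\Kh}{\mathcal{K}_h}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\data}{\{(\X_k,Y_k)\}_{k=1}^N}

\title{Posterior Contraction for Finite Element Gaussian Processes:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanz-Alonso and Yang found mesh sizes for which a finite element representation of a Mat\'ern-type Gaussian process prior retains the posterior contraction rate of the exact prior in regression and classification. Their proof combines convergence rates for the discretized field with the general contraction theory for Gaussian priors. We give a short, self-contained proof that needs neither. It rests on the error of linear interpolation, the agreement of the discrete and continuous spectra up to constant factors, and the concavity of the log-likelihood. For priors of low smoothness, the same proof allows coarser meshes than the original theorem.
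\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are standard priors for an unknown function, but exact inference with them becomes expensive as the number $N$ of observations grows. The stochastic partial differential equation approach \cite{LRL} lowers the cost by replacing a Mat\'ern-type GP $u$ with a finite element (FE) representation $u_h$ on a mesh of size $h$. One must then decide how fine the mesh should be. For a prior with smoothness parameter $s$ on a hyperrectangle in $\R^D$, Sanz-Alonso and Yang \cite[Theorem 3.8]{SY} showed that the contraction rate guaranteed for $u$ is retained by $u_{h_N}$ when
\begin{equation}\label{eq:scalings}
h_N\asymp N^{-\frac{1}{(2s-2D)\wedge 4}}\quad\text{(regression, $s>D$)},\qquad
h_N\asymp N^{-\frac{1}{(2s-D)\wedge 4}}\quad\text{(classification, $s>D/2$)}.
\end{equation}
The purpose of this paper is to give a simpler proof of that theorem.

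The proof in \cite{SY} has a numerical part and a statistical part. The first derives convergence rates for the FE eigenvalues and eigenfunctions and turns them into bounds on $\E\|u_h-u\|^2$, in the line of \cite{BKK,CK}. The second invokes the results of van der Vaart and van Zanten \cite{VZ} on approximate Gaussian priors. These rely in turn on Borell's inequality, sieves, metric entropy and the testing theory of \cite{GGV,GV}.

We shorten both parts. On the numerical side, we never estimate $u_h-u$. We approximate a single deterministic function by interpolation, and we need the FE eigenvalues only up to constant factors. On the statistical side, H\"older's inequality and a two-sided bound for a Gaussian integral replace the general theory, and treat regression and classification together. Apart from the series description of the reproducing kernel Hilbert space (RKHS) of $u$, we use only textbook inequalities.

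The closest later work that we know is by Kim, Bhattacharya and Pati \cite{KBP}. They study regression with a mass-lumped FE prior, integer $s$ and a random resolution, and obtain rates up to logarithmic factors. They already use that sampled cosines diagonalize the discrete operator, with eigenvalues comparable to the continuous ones, and Lemma~\ref{lem:eigen} below follows the same idea. Their proof then compares small ball probabilities and RKHS norms, and verifies the prior mass, sieve and entropy conditions of \cite{VZ}. The explicit FE eigenpairs are classical and also appear in \cite{SY}.

The ingredients of our statistical step have precedents as well. The lower bound in Lemma~\ref{lem:laplace} is a form of the log-determinant regret bound of Kakade, Seeger and Foster \cite{KSF,SKF}. Combining such a bound with the unit mean of a mixture of likelihood ratios is a known way to build confidence sets for generalized linear models \cite{CFKN}. That a fractional power of the likelihood can be handled without tests is known from \cite{WH,Zhang,BPY}. Here these facts are joined to control the ordinary posterior.

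Section~\ref{sec:bg} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} comments on their scope. Section~\ref{sec:proofs} contains the proofs.

\paragraph{Notation.}
We set $\N=\{0,1,\ldots\}$, $[K]=\{0,\ldots,K\}$ and $a\wedge b=\min\{a,b\}$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the fixed parameters of the problem and on constants in the hypotheses, but never on $N$, the mesh or a summation index. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\D)$, $\|\cdot\|_\infty$ for the supremum norm, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order.

\section{Background and Problem Setting}\label{sec:bg}

This section recalls the two priors and the two statistical models of \cite{SY}.

\subsection{Mat\'ern-type Gaussian Processes}

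Let $\D=(0,L_1)\times\cdots\times(0,L_D)$, $\kappa>0$ and $s>D/2$. The Neumann eigenpairs of $-\Delta$ on $\D$ are
\[
\Lambda_\bi=\sum_{d=1}^D\Big(\frac{i_d\pi}{L_d}\Big)^2,\qquad
\Psi_\bi(\x)=\prod_{d=1}^D\sqrt{\frac{2-\delta_{i_d,0}}{L_d}}\,\cos\Big(\frac{i_d\pi x_d}{L_d}\Big),\qquad \bi\in\N^D.
\]
The $\Psi_\bi$ are orthonormal and uniformly bounded. The Mat\'ern-type GP is
\[
u=\sum_{\bi\in\N^D}\sigma_\bi\xi_\bi\Psi_\bi,\qquad
\sigma_\bi=\kappa^{s-D/2}(\kappa^2+\Lambda_\bi)^{-s/2}\asymp(1+|\bi|)^{-s},
\]
where the $\xi_\bi$ are independent standard normal variables. We take its continuous version. Its RKHS $\HH$ consists of the series
\begin{equation}\label{eq:rkhs}
g=\sum_{\bi\in\N^D}\sigma_\bi g_\bi\Psi_\bi\qquad\text{with}\qquad\|g\|_\HH^2=\sum_{\bi\in\N^D}g_\bi^2<\infty;
\end{equation}
see \cite{VZrkhs}. These series converge uniformly because $\sum_\bi\sigma_\bi^2<\infty$.

\subsection{Finite Element Representations}

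Divide $[0,L_d]$ into $K_d$ cells of width $h_d=L_d/K_d$, and put $h=\max_d h_d$ and $\Kh=[K_1]\times\cdots\times[K_D]$. Let $\Vh$ be the tensor product of the corresponding spaces of continuous piecewise linear functions. It has dimension $n_h=|\Kh|$. Nodal interpolation onto $\Vh$ is denoted by $\Ih$, and it does not increase the supremum norm.

The Galerkin Laplacian on $\Vh$ is defined by $\langle-\Delta_h v,w\rangle=\langle\nabla v,\nabla w\rangle$ for $v,w\in\Vh$. Given an orthonormal eigenbasis $\{\Psi_{h,\bi}\}$ of $-\Delta_h$ with eigenvalues $\{\Lambda_{h,\bi}\}$, the FE representation of $u$ is
\begin{equation}\label{eq:uh}
u_h=\kappa^{s-D/2}\sum_{\bi\in\Kh}(\kappa^2+\Lambda_{h,\bi})^{-s/2}\xi_\bi\Psi_{h,\bi}.
\end{equation}
Its law does not depend on the choice of eigenbasis.

\subsection{Regression, Classification and Contraction Rates}

We infer a function $f_0$ from independent observations $\data$ in one of two models.
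\begin{itemize}
\item \emph{Fixed design regression.} The $\X_k\in\D$ are arbitrary fixed points and $Y_k\sim\mathcal N(f_0(\X_k),\tau^2)$ with $\tau$ known. We set
\[
b(t)=t^2/2,\qquad w_0=f_0,\qquad\|\cdot\|_\B=\|\cdot\|_\infty,\qquad d_N(f,g)^2=\frac1N\sum_{k=1}^N|f(\X_k)-g(\X_k)|^2.
\]
\item \emph{Binary classification.} The $\X_k$ have a common law $\mu$ whose density is bounded above and away from zero, and $Y_k\in\{0,1\}$ with $\mathbb P(Y_k=1\,|\,\X_k)=f_0(\X_k)$. With $\Phi$ the logistic function, we set $\tau=1$ and
\[
b(t)=\log(1+e^t),\qquad w_0=\Phi^{-1}(f_0),\qquad\|\cdot\|_\B=\|\cdot\|_2,\qquad d_N(f,g)=\|f-g\|_2.
\]
\end{itemize}
In both models $f_0=b'(w_0)$ and $0\le b''\le1$. Up to a term free of $w$, the log-likelihood of $f=b'(w)$ is
\begin{equation}\label{eq:loglik}
\ell(w)=\tau^{-2}\sum_{k=1}^N\big[Y_kw(\X_k)-b(w(\X_k))\big].
\end{equation}
For priors $\Pi_N$ on $f$, we say that \emph{the posterior contracts at rate $\eps_N$} if, for every sufficiently large constant $M$,
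\[
\E_{f_0}\Pi_N\big(f:d_N(f,f_0)\le M\eps_N\,\big|\,\data\big)\xrightarrow{N\to\infty}1.
\]
The benchmark rate for the exact prior is expressed through the concentration function of \cite{VZ},
\begin{equation}\label{eq:conc}
\varphi_{w_0}(\eps;u,\|\cdot\|_\B)=\inf_{g\in\HH:\,\|g-w_0\|_\B<\eps}\|g\|_\HH^2-\log\mathbb P(\|u\|_\B<\eps).
\end{equation}

\section{Main Results}\label{sec:main}

We state two facts about interpolation and a contraction criterion, and then combine them.

\subsection{Interpolation of Eigenfunctions}

\begin{lemma}\label{lem:eigen}
The functions $\Ih\Psi_\bi$, $\bi\in\Kh$, form an orthogonal eigenbasis of $-\Delta_h$, with eigenvalues $\Lambda_{h,\bi}\asymp\Lambda_\bi$ and norms $\|\Ih\Psi_\bi\|_2\asymp1$. Hence $u_h$ has the law of
\[
\sum_{\bi\in\Kh}a_\bi\xi_\bi\,\Ih\Psi_\bi\qquad\text{for some numbers }a_\bi\asymp\sigma_\bi.
\]
In addition, $\langle\Psi_\bj,\Ih\Psi_\bi\rangle=0$ for distinct $\bi,\bj\in\Kh$.
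\end{lemma}

\begin{lemma}\label{lem:approx}
Let $0<r\le2$. For $g\in\HH$ as in \eqref{eq:rkhs}, put $g_h=\sum_{\bi\in\Kh}\sigma_\bi g_\bi\,\Ih\Psi_\bi$. Then
\[
\|g-g_h\|_\infty\lesssim h^r\|g\|_\HH\quad\text{if }r<s-D/2,\qquad\qquad
\|g-g_h\|_2\lesssim h^r\|g\|_\HH\quad\text{if }r\le s.
\]
\end{lemma}

\subsection{A Contraction Criterion for Finite Gaussian Series}

In this subsection $\bxi$ is a standard normal vector in $\R^n$, and $\E_{\bxi}$ integrates over $\bxi$ alone.

\begin{lemma}\label{lem:laplace}
Let $F\in C^2(\R^n)$ satisfy $0\preceq-\nabla^2F\preceq\bS$ for a constant matrix $\bS$, and let $m=\max_\z\{F(\z)-|\z|^2/2\}$. Then
\[
\det(\Id+\bS)^{-1/2}\,e^m\le\E_{\bxi}e^{F(\bxi)}\le e^m.
\]
\end{lemma}

\begin{proposition}\label{prop:criterion}
Consider either model. Let $v_1,\ldots,v_n$ be bounded continuous functions on $\D$, where $n$ and the $v_i$ may depend on $N$. Write $w_\z=\sum_iz_iv_i$ and let $\Pi_N=\operatorname{Law}(b'(w_{\bxi}))$. Suppose that $N\eps_N^2\to\infty$ and that
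\begin{enumerate}
\item[(i)] $\sum_{i=1}^n\log(1+N\|v_i\|_\infty^2)\lesssim N\eps_N^2$;
\item[(ii)] some deterministic $\z^*\in\R^n$ satisfies $|\z^*|^2\lesssim N\eps_N^2$ and $\|w_{\z^*}-w_0\|_\B\lesssim\eps_N$.
\end{enumerate}
Then the posterior contracts at rate $\eps_N$.
\end{proposition}

\subsection{Sufficient Mesh Sizes}

The next theorem contains \cite[Theorem 3.8]{SY} as its cases 1 and 2.

\begin{theorem}\label{thm:main}
Let $\Pi_N=\operatorname{Law}(u_{h_N})$ in regression and $\Pi_N=\operatorname{Law}(\Phi(u_{h_N}))$ in classification. Suppose that
\[
\varphi_{w_0}(\eps_N;u,\|\cdot\|_\B)\le N\eps_N^2.
\]
Fix $0<r\le2$, with $r<s-D/2$ in regression and $r\le s$ in classification. If $h_N\lesssim N^{-1/(2r)}$, then the posterior contracts at rate $\eps_N$. In particular, this holds in the following cases, whatever the proportionality constants:
\begin{enumerate}
\item fixed design regression with $s>D$ and $h_N\asymp N^{-\frac{1}{(2s-2D)\wedge4}}$;
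\item binary classification with $s>D/2$ and $h_N\asymp N^{-\frac{1}{(2s-D)\wedge4}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
When the $h_d$ are comparable, the theorem allows $n_{h_N}\asymp N^{D/(2r)}$. For $D\le3$ one can therefore take $n_{h_N}=o(N)$ whenever $s>D$ in regression, and for every $s>D/2$ in classification. The scalings \eqref{eq:scalings} give this for $s>3D/2$ and $s>D$, respectively.
\end{remark}

\section{Discussion and Open Directions}\label{sec:discussion}

The mesh size enters the proof of Theorem~\ref{thm:main} once. A function of RKHS norm $O(\sqrt N\eps_N)$ must be approximated to accuracy $O(\eps_N)$, and $h^r\lesssim N^{-1/2}$ ensures this. Condition (i) of Proposition~\ref{prop:criterion} holds on every mesh, which is why the random field itself need not be approximated.

\paragraph{Other Domains}
Proposition~\ref{prop:criterion} does not use the geometry of $\D$. Lemmas~\ref{lem:eigen} and \ref{lem:approx} do, through the cosine basis, and unstructured meshes would require substitutes for them.

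\paragraph{Lengthscale and Sharpness}
The prior error bounds of \cite{SY} are of independent interest and display the dependence on $\kappa$. We have bypassed those bounds, and our constants depend on $\kappa$. We also do not claim that the mesh sizes in Theorem~\ref{thm:main} are necessary.

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:eigen}]
First let $D=1$, and write $\lambda_i,\psi_i$ for the Neumann eigenpairs on $(0,L)$. For $i\in[K]$ put $\theta=i\pi/K\in[0,\pi]$ and $z_k=\cos k\theta$. Then $\lambda_i=\theta^2/h^2$, and $\z=(z_0,\ldots,z_K)^\top$ lists the nodal values of $\psi_i$ up to its normalizing constant. We have $z_{k-1}+z_{k+1}=2z_k\cos\theta$, $z_{-1}=z_1$ and $z_{K+1}=z_{K-1}$. So, with $\mathbf T=\operatorname{diag}(\frac12,1,\ldots,1,\frac12)$, the stiffness matrix $\mathbf G$ and mass matrix $\mathbf M$ of the tent basis satisfy
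\begin{align*}
(\mathbf G\z)_k&=\frac{\mathbf T_{kk}}{h}\,(2z_k-z_{k-1}-z_{k+1})=\frac{2-2\cos\theta}{h}\,(\mathbf T\z)_k,\\
(\mathbf M\z)_k&=\frac{h\mathbf T_{kk}}{6}\,(4z_k+z_{k-1}+z_{k+1})=\frac{h(2+\cos\theta)}{3}\,(\mathbf T\z)_k.
\end{align*}
Thus $\Ih\psi_i$ is an eigenfunction with eigenvalue
\[
\lambda_{h,i}=\frac{6(1-\cos\theta)}{h^2(2+\cos\theta)}\asymp\frac{\theta^2}{h^2}=\lambda_i.
\]
These $K+1$ eigenvalues increase strictly with $i$, so the eigenfunctions form an orthogonal basis. Since $z_0^2=z_K^2=1$, we have $\z^\top\mathbf T\z=\sum_{k=0}^{K-1}\cos^2(ki\pi/K)\in\{K/2,K\}$. Hence $\|\Ih\psi_i\|_2^2\asymp\z^\top\mathbf M\z\asymp hK=L$.

Now let $i\ne j$ lie in $[K]$. The function $(\Ih\psi_i)'$ is constant on each cell, and $\psi_j-\Ih\psi_j$ vanishes at the nodes. Integrating by parts,
\[
\lambda_j\langle\psi_j,\Ih\psi_i\rangle=\langle\psi_j',(\Ih\psi_i)'\rangle=\langle(\Ih\psi_j)',(\Ih\psi_i)'\rangle=\lambda_{h,j}\langle\Ih\psi_j,\Ih\psi_i\rangle=0.
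\]
This gives $\langle\psi_j,\Ih\psi_i\rangle=0$ for $j\ge1$. For $j=0$ the same conclusion follows from $\psi_0=\Ih\psi_0$.

For general $D$, the function $\Ih\Psi_\bi$ is the product of the one-dimensional interpolants. On product functions, $\langle v,w\rangle=\prod_d\langle v_d,w_d\rangle$ and $\langle\nabla v,\nabla w\rangle=\sum_d\langle v_d',w_d'\rangle\prod_{l\ne d}\langle v_l,w_l\rangle$. So eigenvalues add and inner products multiply, and the one-dimensional statements carry over. Finally, \eqref{eq:uh} gives the stated law with
\[
a_\bi=\kappa^{s-D/2}(\kappa^2+\Lambda_{h,\bi})^{-s/2}\big/\|\Ih\Psi_\bi\|_2\asymp\sigma_\bi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Write $g-g_h=\sum_\bi\sigma_\bi g_\bi E_\bi$, where $E_\bi=\Psi_\bi-\Ih\Psi_\bi$ for $\bi\in\Kh$ and $E_\bi=\Psi_\bi$ otherwise. Always $\|E_\bi\|_\infty\lesssim1$. For $\bi\in\Kh$, the error bound for linear interpolation, applied one coordinate at a time, gives $\|E_\bi\|_\infty\le\frac{h^2}{8}\sum_d\|\partial_d^2\Psi_\bi\|_\infty\lesssim h^2\Lambda_\bi$. For $\bi\notin\Kh$, some $i_d$ exceeds $K_d$, so $h^2\Lambda_\bi>\pi^2$. In either case $\|E_\bi\|_\infty\lesssim1\wedge h^2\Lambda_\bi\le(h^2\Lambda_\bi)^{r/2}$, and therefore
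\[
\sigma_\bi\|E_\bi\|_\infty\lesssim h^r(1+|\bi|)^{r-s}.
\]
If $r<s-D/2$, the sequence $(1+|\bi|)^{r-s}$ is square summable over $\N^D$, and the Cauchy--Schwarz inequality gives the first bound.

If $r\le s$, that sequence is bounded. The $E_\bi$ with $\bi\in\Kh$ are mutually orthogonal by Lemma~\ref{lem:eigen}, and so are the $E_\bi$ with $\bi\notin\Kh$. Splitting the series into these two parts gives $\|g-g_h\|_2^2\le2\sum_\bi\sigma_\bi^2g_\bi^2\|E_\bi\|_2^2\lesssim h^{2r}\|g\|_\HH^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
The function $G(\z)=F(\z)-|\z|^2/2$ is strongly concave, so it has a maximizer $\widehat\z$. Taylor's theorem gives
\[
m-\tfrac12\y^\top(\Id+\bS)\y\le G(\widehat\z+\y)\le m-\tfrac12|\y|^2.
\]
Exponentiate and integrate against $(2\pi)^{-n/2}\,d\y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
Put $t=N\eps_N^2$, $f_\z=b'(w_\z)$ and $A=\{\z:d_N(f_\z,f_0)>M\eps_N\}$. Let $R(\z)=\ell(w_\z)-\ell(w_0)$ be the log-likelihood ratio. We must show that the posterior mass
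\[
p=\E_{\bxi}\big[\mathbf 1_A(\bxi)e^{R(\bxi)}\big]\big/\E_{\bxi}e^{R(\bxi)}
\]
has mean tending to zero. Below, $c,C,C'$ are positive constants that do not depend on $M$.

\paragraph{A bound valid for all data}
By \eqref{eq:loglik} and $0\le b''\le1$, we have $0\preceq-\nabla^2R\preceq\bS$ with $\bS_{ij}=\tau^{-2}\sum_kv_i(\X_k)v_j(\X_k)$. Let $J=\det(\Id+2\bS)$. The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality). So (i) gives
\begin{equation}\label{eq:J}
\log J\le\sum_{i=1}^n\log\big(1+2\tau^{-2}N\|v_i\|_\infty^2\big)\lesssim t.
\end{equation}
Define
\[
U=\E_{\bxi}\big[\mathbf 1_A(\bxi)e^{R(\bxi)/2}\big],\qquad V=\E_{\bxi}e^{R(\sqrt2\,\bxi)}.
\]
Use the upper bound of Lemma~\ref{lem:laplace} for $2R$, substitute $\z=\sqrt2\,\y$, and then use the lower bound for $\y\mapsto R(\sqrt2\,\y)$. This gives
\[
\E_{\bxi}e^{2R(\bxi)}\le\exp\Big(\max_\z\big\{2R(\z)-\tfrac12|\z|^2\big\}\Big)=\exp\Big(2\max_\y\big\{R(\sqrt2\,\y)-\tfrac12|\y|^2\big\}\Big)\le V^2J.
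\]
Since $e^R=(e^{R/2})^{2/3}(e^{2R})^{1/3}$, H\"older's inequality bounds the numerator of $p$ by $U^{2/3}(V^2J)^{1/3}$. By Lemma~\ref{lem:laplace} for $R$, the denominator is at least $J^{-1/2}e^{R(\z^*)-|\z^*|^2/2}$. Hence
\begin{equation}\label{eq:key}
p\le(UV)^{2/3}J^{5/6}\exp\big(\tfrac12|\z^*|^2-R(\z^*)\big).
\end{equation}

\paragraph{Moments of the likelihood ratio}
For each fixed $\z$, both models satisfy
\begin{equation}\label{eq:moments}
\begin{aligned}
\E_{f_0}e^{R(\z)}&=1,&\E_{f_0}e^{R(\z)/2}&\le e^{-cNd_N(f_\z,f_0)^2},\\
-\E_{f_0}R(\z)&\lesssim N\|w_\z-w_0\|_\B^2,\qquad&\operatorname{Var}_{f_0}R(\z)&\lesssim N\|w_\z-w_0\|_\B^2.
\end{aligned}
\end{equation}
The first identity holds because $e^{R(\z)}$ is a likelihood ratio. In regression, $R(\z)\sim\mathcal N(-q/2,q)$ with $q=\tau^{-2}Nd_N(f_\z,f_0)^2$. Then $\E_{f_0}e^{R(\z)/2}=e^{-q/8}$, and the three inequalities follow. In classification, the bound $|\sqrt\alpha-\sqrt\beta|\ge|\alpha-\beta|/2$ on $[0,1]$ gives
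\[
\E_{f_0}e^{R(\z)/2}=\Big(1-\frac12\int\big(\sqrt{f_\z}-\sqrt{f_0}\big)^2+\big(\sqrt{1-f_\z}-\sqrt{1-f_0}\big)^2\,d\mu\Big)^N\le\exp\Big(-\frac N4\int(f_\z-f_0)^2\,d\mu\Big).
\]
Moreover, with $\delta=w_\z-w_0$, the variable $R(\z)$ is a sum of $N$ independent copies of $Y\delta-b(w_0+\delta)+b(w_0)$, with the functions evaluated at $\X$. This summand has conditional mean at least $-\delta(\X)^2/2$, because $\E[Y|\X]=b'(w_0(\X))$ and $b''\le1$. Its modulus is at most $|\delta(\X)|$, because $|Y-b'|\le1$. This proves \eqref{eq:moments}.

\paragraph{Conclusion}
By \eqref{eq:moments} and Fubini's theorem, $\E_{f_0}V=1$ and $\E_{f_0}U\le e^{-cM^2t}$. By \eqref{eq:moments} and (ii), both $-\E_{f_0}R(\z^*)$ and $\operatorname{Var}_{f_0}R(\z^*)$ are at most a constant times $t$. The inequalities of Markov and Chebyshev then show that, outside an event of probability at most $2e^{-t}+C/t$,
\[
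V\le e^t,\qquad U\le e^{t-cM^2t},\qquad R(\z^*)\ge-Ct.
\]
Outside that event, \eqref{eq:J}, \eqref{eq:key} and (ii) give $p\le\exp\big((C'-\frac23cM^2)t\big)$, which is at most $e^{-t}$ once $M$ is large enough. Since $p\le1$ always, $\E_{f_0}p\le3e^{-t}+C/t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $h=h_N$. By Lemma~\ref{lem:eigen}, $\Pi_N$ has the form required in Proposition~\ref{prop:criterion}, with $v_\bi=a_\bi\Ih\Psi_\bi$ for $\bi\in\Kh$, and $\|v_\bi\|_\infty\lesssim\sigma_\bi$. The two terms of \eqref{eq:conc} are nonnegative, so each is at most $N\eps_N^2$ at $\eps=\eps_N$. They yield the two conditions of the proposition.

For the small ball term, $\|u\|_2\le C\|u\|_\B$ implies
\[
\prod_{\bi\in\N^D}(1+2N\sigma_\bi^2)^{-1/2}=\E e^{-N\|u\|_2^2}\ge e^{-C^2N\eps_N^2}\,\mathbb P(\|u\|_\B<\eps_N)\ge e^{-(C^2+1)N\eps_N^2}.
\]
Taking logarithms, $\sum_\bi\log(1+2N\sigma_\bi^2)\lesssim N\eps_N^2$. This gives (i), and the term $\bi=\mathbf 0$ shows that $N\eps_N^2\to\infty$.

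The other term provides $g\in\HH$ with $\|g-w_0\|_\B<\eps_N$ and $\|g\|_\HH^2\le2N\eps_N^2$. Set $z^*_\bi=\sigma_\bi g_\bi/a_\bi$ for $\bi\in\Kh$. Then $|\z^*|^2\lesssim N\eps_N^2$ and $w_{\z^*}=g_h$. By Lemma~\ref{lem:approx},
\[
\|w_{\z^*}-w_0\|_\B\lesssim\eps_N+h^r\sqrt N\,\eps_N\lesssim\eps_N.
\]
This is (ii), so the posterior contracts at rate $\eps_N$. Cases 1 and 2 are the admissible choices $r=(s-D)\wedge2$ and $r=(s-D/2)\wedge2$.
\end{proof}

\end{document}
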